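# Finite-sample valid model-assisted inference for the complier average treatment effect in randomized experiments with non-compliance and a binary outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some units in a randomized experiment do not take their assigned treatment, the complier average treatment effect is usually reported with a normal-theory confidence interval. For a binary outcome, Ren (2021) showed that linear and logistic working models can shorten this interval. That guarantee is asymptotic, and it needs a strong instrument, a fixed number of covariates and regular model fits. We construct model-assisted confidence sets that have at least nominal coverage in finite samples, for every finite population with a complier and every algorithm with bounded predictions. With $n$ units and about $n^{1/2}$ folds, the critical value on the intention-to-treat scale exceeds its normal-theory counterpart by $O\{(\log n)^2/n\}$ on every data set, and an excess of order $1/n$ is unavoidable. Calibrating over all logistic models at once gives a set that is asymptotically no longer than the shortest of Ren's four intervals. This holds for $p=o(n/\log n)$ arbitrary covariates when the number of compliers is of larger order than $n^{1/2}$. The analysis uses only the randomization, and rests on a closed-form tail bound for sampling without replacement whose leading term is the normal quantile.

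## 1 Introduction

An experimenter can randomize the offer of a treatment but can seldom control who takes it. Under monotonicity and the exclusion restriction, the randomization still identifies the complier average treatment effect (CATE), as a ratio of two intention-to-treat effects (Angrist et al., 1996).

Ren (2021) studied this ratio for a binary outcome in a fixed finite population. That paper treats four estimators: the Wald estimator, indirect least squares with interactions, a logistic Oaxaca–Blinder estimator following Guo and Basse (2020), and a calibrated version following Cohen and Fogarty (2020). Its main results are that all four are asymptotically normal with conservative variance estimators, and that calibration does at least as well as the Wald and logistic estimators. They assume a non-vanishing proportion of compliers, a fixed number of covariates and well-conditioned working models. They do not bound the coverage at a given sample size, and they leave the linear and calibrated estimators unranked.

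Finite-sample guarantees are known in narrower settings. Imbens and Rosenbaum (2005) invert a randomization test under a constant treatment effect, and Keele et al. (2017) give randomization-based procedures for binary outcomes. The closest work is Aronow et al. (2024). Their studentized, linearly adjusted sets allow weak instruments and are valid in finite samples under a constant effect, but only asymptotically under heterogeneous effects. For a binary outcome, a constant effect must be $-1$, $0$ or $1$.

Under perfect compliance, Rigdon and Hudgens (2015) and Li and Ding (2016) give exact intervals without covariates. Sandoval et al. (2026) and Freidling (2026) use Chernoff-type bounds, whose leading constants exceed the normal quantile. For a single bounded mean, finite-sample validity and normal-theory length are known to be compatible (Romano and Wolf, 2000; Austern and Mackey, 2022; Martinez-Taboada and Ramdas, 2026).

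We show that they are also compatible for the CATE, with heterogeneous effects and fitted working models. Our first result is a tail bound for randomization statistics with the normal quantile as its leading constant. Its proof uses the zero-bias coupling of Goldstein and Reinert (1997), which Goldstein and Işlak (2014) applied to concentration and Austern and Mackey (2022) to asymptotically exact tail bounds. A comparison with a gamma-type law gives a closed form that holds for every variance and every level.

Our main result allows arbitrary working models. We split each arm into folds, as in the conditional cross-fitting of Lu et al. (2025), but fit the model on one fold at a time and average the fits. Averaging is a familiar source of stability (Breiman, 1996; Soloff et al., 2024). The key observation is that any disagreement among the fits also enlarges the Neyman variance estimator, by enough to pay for the error that the disagreement causes. The remaining correction is non-random and does not depend on the algorithm.

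Finally, because the fits need not be stable, we can calibrate over all logistic models rather than four fitted ones. This removes the regularity conditions from the efficiency comparison and gives one procedure that matches or improves on all four of Ren's intervals.

Section 2 sets up the problem. Section 3 gives the tail bound and applies it to the Wald statistic. Section 4 treats model-assisted confidence sets, and Section 5 the multiplicative effect. Section 6 gives a numerical illustration, and Section 7 discusses limitations. All proofs are in the Supplementary Material.

## 2 Framework, notation, and assumptions

Of $n$ units, a uniformly random subset of size $n_1$ is assigned to treatment ($Z_i=1$) and the other $n_0$ to control. Put $p_z=n_z/n$. There is no interference. Unit $i$ has fixed covariates $X_i\in\mathbb R^p$ and, for $z=0,1$, a fixed binary treatment received $D_i(z)$ and a fixed binary outcome $Y_i(z)$.

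For $R=Y,D$, write $R_i^{\rm obs}=R_i(Z_i)$ and $\Delta R_i=R_i(1)-R_i(0)$. Let $\tau_R$ be the mean of $\Delta R_i$ and $\hat\tau_R$ the difference in means. For a vector $a\in\mathbb R^n$, let $\|a\|_n^2=n^{-1}\sum_i a_i^2$, and let $S_a^2$ be its variance with divisor $n-1$. Fix $\alpha\in(0,1)$, and let $q_\beta$ be the upper $\beta$ quantile of the standard normal distribution function $\Phi$.

**Condition 1.** (i) Exclusion restriction: $\Delta D_i=0$ implies $\Delta Y_i=0$. (ii) Monotonicity: $\Delta D_i\ge0$. (iii) The number of compliers, $n_c=n\tau_D$, is at least one.

**Remark 1.** In place of (iii), Ren (2021) assumes that $\tau_D$ is bounded away from zero.

The CATE is $\tau=\tau_Y/\tau_D\in[-1,1]$. Define
$$A_i(z)=Y_i(z)-\tau D_i(z),\qquad \delta_i=A_i(1)-A_i(0),\qquad M_i=p_0A_i(1)+p_1A_i(0).$$
Then $\sum_i\delta_i=0$. Following Anderson and Rubin (1949), we retain a candidate $t\in[-1,1]$ when the estimated effect of assignment on $Y-tD$ is small. We often use the identity
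$$\frac{a^2}{\pi}+\frac{a'^2}{1-\pi}=\frac{\{(1-\pi)a+\pi a'\}^2}{\pi(1-\pi)}+(a-a')^2. \tag{1}$$

To state the benchmarks, let $W_i\in[0,1]^4$ collect the fitted probabilities from the population logistic regressions of $Y(1),Y(0),D(1),D(0)$ on $(1,X)$. Each of Ren's methods corresponds to a population prediction $u_*(z)$ of $A(z)$:

- wald: the mean of $A(z)$;
- ils: the least squares projection on $(1,X)$;
- OB: the logistic fit for $Y(z)$ minus $\tau$ times that for $D(z)$;
- COB: the least squares projection on $(1,W)$, with slope vector $\phi(z)$.

The residuals $e_*(z)=A(z)-u_*(z)$ have mean zero. Put
$$\bar\sigma_*^2=\tau_D^{-2}\big\{S^2_{e_*(1)}/p_1+S^2_{e_*(0)}/p_0\big\},\qquad \sigma_*^2=\bar\sigma_*^2-\tau_D^{-2}S^2_{e_*(1)-e_*(0)}.$$
Ren proves that $n^{1/2}(\hat\tau_*-\tau)/\sigma_*$ is asymptotically standard normal, and obtains intervals of half-length $n^{-1/2}\{q_{\alpha/2}\bar\sigma_*+o_p(1)\}$.

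By *Ren's conditions* we mean those used for COB. They require fixed $p$, a limit for $p_1$ in $(0,1)$, $\tau_D$ bounded away from zero, and bounded fourth moments of the covariates. The four population logistic fits must exist and have uniformly positive definite Hessians. The relevant means and covariances must converge, with a nonsingular limit for the covariance of $W$ and a positive limit for $\sigma^2_{\rm COB}$.

## 3 Wald statistic

The usual intervals can fail at any sample size, even with a strong instrument. Suppose that everyone complies and that all potential outcomes are zero except $Y_1(1)=1$. With probability $p_0$ no event is observed, and the Wald interval is $\{0\}$ although $\tau=1/n$. The next result supplies the missing term.

**Theorem 1.** *Let the units be divided into blocks that are completely randomized independently of one another, and let $\pi_i={\rm pr}(Z_i=1)$. Let $w_1,\dots,w_n$ be constants whose range within each block is at most $b$. If $S=\sum_i(Z_i-\pi_i)w_i$ has variance $\sigma^2$, then for every $x\ge0$,*
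$${\rm pr}\{S>\sigma x+b(x^2/2+2)\}\le1-\Phi(x).$$

The bound has the form of Bernstein's inequality, with $1-\Phi(x)$ in place of $e^{-x^2/2}$. It needs no lower bound on $\sigma$.

Choose $\eta\in[0,\alpha)$, and put $q=q_{(\alpha-\eta)/2}$, $\ell=\log(6/\eta)$ and $r_t=1+|t|$. Let $\hat s_z^2(t)$ be the variance, with divisor $n_z$, of $Y^{\rm obs}-tD^{\rm obs}$ in arm $z$. Set
$$U_z(t)=\min\{r_t/2,\ \hat s_z(t)+2r_t(\ell/n_z)^{1/2}\},$$
which is $r_t/2$ when $\eta=0$. Define
$$\mathcal C_{\rm wald}=\Big\{t\in[-1,1]:|\hat\tau_Y-t\hat\tau_D|\le q\,\frac{p_0U_1(t)+p_1U_0(t)}{\{(n-1)p_0p_1\}^{1/2}}+\frac{r_t(q^2/2+2)}{np_0p_1}\Big\}.$$

**Theorem 2.** *Under Condition 1, ${\rm pr}(\tau\in\mathcal C_{\rm wald})\ge1-\alpha$ for all $n_1,n_0\ge1$.*

Suppose that $\eta=1/n$ and that $p_1$ is bounded away from 0 and 1. By (1), the critical value then exceeds the usual $q_{\alpha/2}\{\hat s_1^2(t)/n_1+\hat s_0^2(t)/n_0\}^{1/2}$ by at most $O\{(\log n)^{1/2}/n\}$.

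## 4 Model-assisted CATE confidence sets

### 4.1 Cross-fitted Oaxaca–Blinder statistic

Fix $B\ge1$ and an integer $K$ with $2\le K\le\min(n_1,n_0)$, and put $c=1/(K-1)$. Split each arm at random into $K$ groups with fixed sizes that differ by at most one. Let the fold $F_j$ be the union of the two $j$th groups. Write $\pi_i$ for the treated fraction in the fold containing unit $i$, and put
$$\lambda_i=\frac1{\pi_i(1-\pi_i)},\quad \xi_i=\lambda_i(Z_i-\pi_i),\quad \lambda=\max_i\lambda_i,\quad \kappa=\max_j\frac{|F_j|}{|F_j|-1},\quad b=2\lambda B.$$

For each $j$, run any algorithm on the observed data in $F_j$ and the covariates of all units. If the algorithm is randomized, use independent seeds for different folds. For every unit $i$ it returns:

- predictions $\mu_{R,ji}(z)\in[1-B,B]$ of $R_i(z)$, for $R=Y,D$ and $z=0,1$;
- a guess $s_{ji}\in[-1,1]$ at the sign of $\Delta Y_i$.

Predicted probabilities correspond to $B=1$, and $s_{ji}=0$ is allowed.

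For $i\notin F_j$, form the imputed effect with a residual correction, as in Aronow and Middleton (2013):
$$\psi_{R,ji}=\mu_{R,ji}(1)-\mu_{R,ji}(0)+\xi_i\{R_i^{\rm obs}-\mu_{R,ji}(Z_i)\}.$$
The estimated total effects, the test statistic and the point estimator are
$$\hat T_R=c\sum_j\sum_{i\notin F_j}\psi_{R,ji},\qquad \hat T(t)=\hat T_Y-t\hat T_D,\qquad \hat\tau=\hat T_Y/\hat T_D .$$

Let $u^t_{ji}(z)=\mu_{Y,ji}(z)-t\mu_{D,ji}(z)$. We use two variance estimators:
$$\hat V_N(t)=c\sum_j\sum_{i\notin F_j}\xi_i^2\{Y_i^{\rm obs}-tD_i^{\rm obs}-u^t_{ji}(Z_i)\}^2,$$
$$\hat V_S(t)=c\sum_j\sum_{i\notin F_j}\big[(\psi_{Y,ji}-t\psi_{D,ji})^2-\xi_i\{(s_{ji}-2t)Y_i^{\rm obs}+t^2D_i^{\rm obs}\}\big].$$
The first is of Neyman type. The second exploits the binary outcome through $(\Delta Y_i)^2\ge s_{ji}\Delta Y_i$, in the spirit of Robins (1988), Aronow et al. (2014) and Wang et al. (2020).

Choose $\eta\in(0,\alpha/2]$, and put $q=q_{(\alpha-\eta)/2}$ and $L=\log\{(2K+9)/\eta\}$. Define
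$$U(t)=\min\Big[\hat V_N(t)^{1/2}+5bL^{1/2},\ \big\{\hat V_S(t)+3b^2(nL)^{1/2}\big\}_+^{1/2}\Big],$$
$$Q(t)=(\kappa q^2+16\lambda cL^2)^{1/2}\,U(t)+b\big(q^2+4+44\,c\,n^{1/2}L^{3/2}\big),$$
$$\mathcal C=\{t\in[-1,1]:|\hat T(t)|\le Q(t)\}.$$

**Theorem 3.** *Under Condition 1, ${\rm pr}(\tau\in\mathcal C)\ge1-\alpha$ for every finite population, every choice of $K$, $B$ and $\eta$ as above, and every algorithm.*

The theorem places no restriction on the covariates, their number, the strength of the instrument or the heterogeneity of the effects. The fits need not be accurate or convergent.

**Remark 2.** Two-fold cross-fitting with the normal quantile is not valid for every algorithm, even asymptotically. Let everyone comply, let $Y\equiv0$, and let $X_i=\pm1$ in equal numbers. The imbalances $N_j=\sum_{F_j}\xi_iX_i/(\sum_{F_j}\xi_i^2)^{1/2}$, $j=1,2$, are asymptotically independent standard normal variables. Let fit $j$ predict $Y$ by $X$ in both arms if $|N_j|\le q_{\alpha/2}$, and by zero otherwise. If only $|N_k|$ exceeds $q_{\alpha/2}$, then $\hat T(0)/\hat V_N(0)^{1/2}=-N_k$. The true value is therefore rejected with limiting probability at least $2\alpha(1-\alpha)$.

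### 4.2 Length of the confidence set

We now consider a sequence of finite populations.

**Condition 2.** As $n\to\infty$: (i) $\alpha$ and $B$ are fixed, and $p_1$ is bounded away from 0 and 1; (ii) $\eta\to0$, $L^2/K\to0$ and $K/n\to0$; (iii) $n_c/n^{1/2}\to\infty$.

Summarize fit $j$ by the vectors $f_j=p_0u_j^\tau(1)+p_1u_j^\tau(0)$ and $h_j=u_j^\tau(1)-u_j^\tau(0)$. With $\gamma(s)=n^{-1}\sum_i(|\Delta Y_i|-s_i\Delta Y_i)$, the average prediction error is
$$\bar v=\frac1K\sum_j\frac{\|M-f_j\|_n^2}{p_0p_1}+\min\Big\{\frac1K\sum_j\|\delta-h_j\|_n^2,\ \frac1K\sum_j\gamma(s_j)\Big\}.$$

**Theorem 4.** *Assume Conditions 1 and 2(i).*

*(i) If $K\asymp n^{1/2}$ and $\eta=1/n$, there is a constant $C$, depending on neither the population nor the algorithm, such that for every data set and every $t\in[-1,1]$,*
$$Q(t)\le q_{\alpha/2}\hat V_N(t)^{1/2}+C(\log n)^2 .$$

*(ii) Under all of Condition 2, every $t\in\mathcal C$ satisfies*
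$$|t-\hat\tau|\le\frac{n^{1/2}}{n_c}\big\{q_{\alpha/2}\,\bar v^{1/2}+o_p(1)\big\},$$
*where the remainder does not depend on $t$.*

*(iii) Suppose in addition that $K^{-1}\sum_j\|f_j-f^\circ\|_n^2\to0$ in probability for a non-random, uniformly bounded $f^\circ$, and that $S^2_{M-f^\circ}$ is bounded away from zero. Then $(np_0p_1)^{1/2}\tau_D(\hat\tau-\tau)/S_{M-f^\circ}$ converges in distribution to $N(0,1)$.*

By Theorem 3 and part (i), adding $C(\log n)^2$ to the normal-theory critical value makes the test valid in finite samples for all algorithms. On the intention-to-treat scale the addition is $C(\log n)^2/n$.

This is optimal up to the logarithms. In the example that opens Section 3, predict $Y$ by 0 and $D(z)$ by $z$. With probability $p_0$ we have $\hat V_N(\tau)=0$ and $|\hat T(\tau)|=1$. Hence no addition smaller than 1 suffices when $p_0>\alpha$.

### 4.3 Calibrated working models

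First apply Ren's calibrated algorithm to each fold. That is, fit the four logistic regressions, and then regress $Y^{\rm obs}$ and $D^{\rm obs}$ in each arm on an intercept and the four fitted probabilities. Truncate the predictions to $[1-B,B]$, predict zero if a fit does not exist, and set $s_j=0$.

**Theorem 5.** *Assume Conditions 1 and 2 and Ren's conditions, and let $B$ be a sufficiently large constant. For this algorithm, $\bar v\le\tau_D^2\bar\sigma^2_{\rm COB}+o_p(1)$, and $n^{1/2}(\hat\tau-\tau)/\sigma_{\rm COB}$ converges in distribution to $N(0,1)$.*

Thus, wherever Ren's theorem applies, finite-sample validity costs nothing to first order.

To remove the regularity conditions, let $\mathcal P\subset\mathbb R^n$ be the polytope of vectors with entries $\sum_ka_k1(X_i\in E_k)$, where the $E_k$ are half-spaces and $\sum_k|a_k|\le\Lambda$. This is a standard class in approximation theory (Barron, 1993). A monotone function of $\theta^{\rm T}X$ with values in $[0,1]$ is an average of half-space indicators. Hence $\mathcal P$ contains every linear combination of logistic curves whose coefficients have absolute sum at most $\Lambda$.

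On each fold, compute the Wald estimate $\tilde\tau$, truncated to $[-1,1]$ and set to zero if undefined. For $a\in\mathbb R^n$, let $m_z(a)$ be the average of $(Y_i^{\rm obs}-\tilde\tau D_i^{\rm obs})a_i$ over arm $z$ of the fold. Then proceed as follows.

1. Minimize $\|f\|_n^2-2\{p_0m_1(f)+p_1m_0(f)\}$ over $\mathcal P$, and truncate the solution to $[-1,2]$.
2. Minimize $\|h\|_n^2-2\{m_1(h)-m_0(h)\}$ over $\mathcal P$, and truncate the solution to $[-2,2]$.
3. Maximize the fold's difference in means of $Y_i^{\rm obs}s_i$ over $s\in\mathcal P\cap[-1,1]^n$.
4. Return $\mu_Y(1)=f+p_1h$, $\mu_Y(0)=f-p_0h$, $\mu_D(1)=\mu_D(0)=0$ and $s$.

These predictions are admissible with $B=4$. The benchmark is
$$v^*=\min_{f\in\mathcal P}\frac{\|M-f\|_n^2}{p_0p_1}+\min\Big\{\min_{h\in\mathcal P}\|\delta-h\|_n^2,\ \min_{s\in\mathcal P\cap[-1,1]^n}\gamma(s)\Big\}.$$

**Theorem 6.** *Assume Conditions 1 and 2, $\Lambda\ge6$, and*
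$$\Lambda^2K\{(p+1)(\log n)/n+n/n_c^2\}\to0. \tag{2}$$
*For this algorithm, $\bar v\le v^*+o_p(1)$. The fits converge in the sense of Theorem 4(iii), to an $f^\circ$ with $\|M-f^\circ\|_n\le\min_{f\in\mathcal P}\|M-f\|_n$. Moreover:*

*(i) Whenever the benchmark is defined, $v^*\le\tau_D^2\bar\sigma_*^2$, and the first term of $v^*$ is at most $\tau_D^2\sigma_*^2$. This holds for wald, ils and OB, and for COB once $\Lambda\ge6+2\|\phi(1)\|_1+2\|\phi(0)\|_1$.*

*(ii) If $X$ takes at most $\Lambda/4$ distinct values, then $v^*\le\tau_D^2\max\sigma^2_{\rm wald}$. The maximum is over all re-pairings of $Y(1)$ with $Y(0)$ among compliers who share a covariate value.*

If $p\log n=o(n)$ and $n_c/n^{1/2}\to\infty$, then (2) and Condition 2(ii) hold when $K$ and $\Lambda$ diverge slowly enough and $\eta=1/K$.

Under Ren's conditions $\phi(z)$ is bounded, and one may take $K\asymp n^{1/2}$, $\eta=1/n$ and $\Lambda=\log n$. Theorems 3, 4 and 6 then apply together. A single set is valid in finite samples and is asymptotically no longer than the shortest of the four intervals. The maximum in part (ii) is, up to the factor $n/(n-1)$, the sharp variance bound of Wang et al. (2020), so the set also matches or improves on their asymptotic interval.

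**Remark 3.** Under one-sided non-compliance $D_i(0)=0$ for all $i$. The population logistic regression for $D(0)$ then has no solution, and Ren's conditions fail. Theorems 3, 4 and 6 still apply.

## 5 Extension to multiplicative complier average treatment effect

Let $\bar y_z$ be the mean of $Y_i(z)$ among compliers, and suppose that $\bar y_0>0$. The multiplicative effect is $\tau_M=\bar y_1/\bar y_0$. Put $G=YD$, $H=Y(1-D)$ and $\theta_M=\tau_M/(1+\tau_M)$.

Carry out Section 4.1 with predictions of the binary variables $G$ and $H$, replacing $Y-tD$ by $(1-t)G+tH$ for $t\in[0,1]$. Keep only the first entry of the minimum in $U(t)$ and in $\bar v$. Call the resulting set $\mathcal C_M$.

**Theorem 7.** *Under Condition 1, ${\rm pr}(\theta_M\in\mathcal C_M)\ge1-\alpha$. Theorem 4 holds with $\tau$, $\hat\tau$ and $n_c=n\tau_D$ replaced by $\theta_M$, $\hat T_G/(\hat T_G-\hat T_H)$ and $n_c(\bar y_1+\bar y_0)$.*

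The image of $\mathcal C_M$ under $t\mapsto t/(1-t)$ is a confidence set for $\tau_M$. It remains valid when $\bar y_0$ is close to zero, a case in which Ren (2021) warns that the estimators are unstable.

## 6 Real data analysis

Ren (2021) analyzes the Student Achievement and Retention Project of Angrist et al. (2009), and reports $n_1=566$, $n_0=895$, $\hat\tau_D=409/566$ and $\hat\tau_{\rm wald}=0.050$. These summaries determine $\mathcal C_{\rm wald}$ with $\eta=0$. At $\alpha=0.05$ it is $\{t:|t-0.050|\le0.0885(1+|t|)\}$.

For comparison, applying the Hoeffding–Serfling interval of Freidling (2026, Proposition 4.1) to $Y-tD$ gives the same form with $0.1010$ in place of $0.0885$. The endpoints below inherit the rounding of the reported estimate.

| Method | 95% interval | Length | Guarantee |
|---|---|---|---|
| Wald, as reported by Ren | $[-0.022,\ 0.123]$ | 0.145 | asymptotic |
| Theorem 2 | $[-0.042,\ 0.152]$ | 0.194 | finite-sample |
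| Hoeffding–Serfling | $[-0.057,\ 0.168]$ | 0.225 | finite-sample |

All three intervals contain zero.

## 7 Discussion

We have replaced the asymptotic coverage guarantee for model-assisted CATE inference with a finite-sample guarantee that holds for every bounded working model and every instrument strength. The first-order length is no worse than before, and the efficiency comparison no longer needs regular logistic fits or a fixed number of covariates.

There are limitations. The constants in $Q(t)$ are explicit but large. Theorem 2 is usable at the size of the experiment in Section 6, whereas the set in Theorem 3 approaches the normal-theory length only in very large experiments. We have not studied it by simulation.

Each fit uses only about $n/K$ observations, and the cost of this appears in $\bar v$ rather than in Theorem 4(i). The polytope $\mathcal P$ can have $n^{O(p)}$ vertices, so the last algorithm of Section 4.3 is expensive unless $p$ is small. Whether the factor $(\log n)^2$ can be removed remains open.

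# Supplementary Material

## A Standard inequalities

**(F1)** The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Hence Hoeffding's inequality and (F2) apply to simple random samples.

**(F2)** If a sum $\hat\Gamma$ of independent variables in $[0,a]$ has mean $\Gamma$, then ${\rm pr}\{\hat\Gamma<\Gamma-(2a\Gamma L)^{1/2}\}\le e^{-L}$. This is Chernoff's bound with $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

**(F3)** Suppose that independent mean-zero vectors in a Hilbert space have norms at most $a$, and that their expected squared norms sum to $v$. Then their sum has norm at most $(2vL)^{1/2}+2aL/3$ with probability at least $1-2e^{-L}$. This is the Bernstein form of Pinelis (1994, Theorem 3.4).

**(F4)** In the setting of Theorem 1, $Ee^{S}\le\exp(\sum_iw_i^2/4)$. To see this, separate the positive and negative $w_i$ by the Cauchy–Schwarz inequality. Then use negative association of the $Z_i$ (Joag-Dev and Proschan, 1983) and Hoeffding's lemma.

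**(F5)** In the same setting, ${\rm var}(S)\le\kappa\sum_i\pi_i(1-\pi_i)w_i^2$, where $\kappa$ is the largest value of $m/(m-1)$ over the block sizes $m$. This follows from the variance formula for simple random sampling.

## B Proof of main results

### B.1 Proof of Theorem 1

The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. The theorem follows from two lemmas.

**Lemma 1.** *There is a variable $S^*$ with a density such that $|S^*-S|\le b$ and $E\{Sg(S)\}=Eg'(S^*)$ for every absolutely continuous $g$.*

*Proof.* Centre the $w_i$ within blocks, so that $S=\sum_iZ_iw_i$. A block of size $m$ with $k$ treated units contributes $m^{-1}\sum_{i,j}Z_i(1-Z_j)(w_i-w_j)$ to $S$.

For $i\ne j$ in this block, let $R_{ij}$ be the contribution of the other blocks plus the sum over a simple random sample of $k-1$ of the remaining $m-2$ units. Pairing $(i,j)$ with $(j,i)$ gives
$$E\{Sg(S)\}=\sum_{\rm blocks}\frac{k(m-k)}{m^2(m-1)}\sum_{i<j}(w_i-w_j)^2\,Eg'(S_{ij}).$$
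Here $S_{ij}=R_{ij}+\omega w_i+(1-\omega)w_j$, with $\omega$ independent and uniform on $[0,1]$. Taking $g(y)=y$ shows that the coefficients sum to one. Let $S^*$ be the corresponding mixture of the $S_{ij}$. It has a density because pairs with $w_i=w_j$ have zero weight.

To couple $S_{ij}$ with $S$, delete $i$ and $j$ from the treated set. If both were treated, add a uniformly chosen control unit $l$ of the block. If neither was, delete a uniformly chosen treated unit $l$ of the block. By symmetry the result is a simple random sample of the required size.

In these two cases, $|S_{ij}-S|$ is the distance from $w_l$ to a convex combination of $w_i$ and $w_j$. In the remaining case it is at most $|w_i-w_j|$. Hence it never exceeds $b$. ∎

**Lemma 2.** *A bounded variable $S$ with the coupling of Lemma 1 satisfies ${\rm pr}(S>x+bx^2/2+2b)\le1-\Phi(x)$ for $x\ge0$.*

*Proof.* Suppose first that $b\le5/4$.

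*The comparison law.* Put
$$k(y)=1+by_+,\qquad \rho(y)=\exp\Big\{-\int_0^y\frac{s}{k(s)}\,ds\Big\},\qquad y_0=x+\frac{bx^2}2.$$
Let $\beta$ be the mass of $(y_0,\infty)$ under the density proportional to $\rho/k$. We first show that $\beta\le1-\Phi(x)$.

Change variables to $\zeta(y)={\rm sign}(y)\{-2\log\rho(y)\}^{1/2}$. The new density is proportional to $e^{-\zeta^2/2}\zeta/y$. The factor $\zeta/y=\{2\int_0^1s/k(sy)\,ds\}^{1/2}$ is non-increasing, so this law is stochastically smaller than $N(0,1)$. Also,
$$\zeta(y_0)^2/2=x^2/2+b^{-2}\{bx-\log(1+bx+b^2x^2/2)\}\ge x^2/2.$$
Hence $\beta\le1-\Phi(x)$.

*The Stein equation.* Let
$$u_-(y)=\rho(y)^{-1}\int_{-\infty}^y\rho/k,\qquad u_+(y)=\rho(y)^{-1}\int_y^\infty\rho/k.$$
Define $u=\beta u_-$ on $(-\infty,y_0]$ and $u=(1-\beta)u_+$ on $(y_0,\infty)$. This function is positive and continuous, and it satisfies
$$k(y)u'(y)-yu(y)=\beta-1(y>y_0). \tag{S.1}$$
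At $y_0$ we use the left derivative.

The function $u_-$ is increasing and convex. For $y\le0$, this follows from $u_-(y)=\int_0^\infty e^{ys-s^2/2}ds$. The derivative is continuous at zero, and for $y>0$,
$$ku_-'=1+yu_-,\qquad ku_-''=u_-+(y-b)u_-',\qquad ku_-'''=2u_-'+(y-2b)u_-''.$$
Thus $u_-'>0$ and $u_-''(0+)=(\pi/2)^{1/2}-b>0$. At a first zero of $u_-''$ we would have $u_-'''>0$, which is impossible.

For $y\ge0$, substituting $y+sk(y)$ for the variable of integration gives
$$u_+(y)=\int_0^\infty e^{-sy}\frac{\rho(s)}{k(s)}\,ds.$$
So $u_+$ is decreasing and convex there. Also, $yu_+(y)=\int_0^\infty e^{-s}(\rho/k)(s/y)\,ds$ is increasing, because $\rho/k$ decreases on $[0,\infty)$.

*A pointwise inequality.* We claim that for $y'\in[y-2b,y]$,
$$u'(y')-yu(y-b)\le\beta-1(y>y_0+2b). \tag{S.2}$$

Suppose that $y\le y_0$ or $y>y_0+2b$. Then $u$ is convex on $[y-2b,y]$, so $u'(y')\le u'(y)$. For $y>0$, convexity gives $u(y-b)\ge u(y)-bu'(y)$. For $y\le0$, monotonicity gives $u(y-b)\le u(y)$. In both cases the left side of (S.2) is at most $k(y)u'(y)-yu(y)$, and (S.1) applies.

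Suppose instead that $y_0<y\le y_0+2b$. The derivative $u'$ is largest at $y_0$. We also have $yu(y-b)\ge y_0u(y_0-b)$. This is immediate if $y-b\le y_0$, and otherwise
$$yu(y-b)\ge(y-b)u(y-b)\ge y_0u(y_0)\ge y_0u(y_0-b).$$
So (S.2) follows from the case $y=y'=y_0$.

Now apply Lemma 1 with $g(y)=u(y-b)$, and use (S.2) with $y=S$ and $y'=S^*-b$. Taking expectations gives $0\le\beta-{\rm pr}(S>y_0+2b)$, as required.

*The case $b>5/4$.* Here we argue as in Goldstein and Işlak (2014). For $\theta\ge0$, Lemma 1 gives $E(Se^{\theta S})\le\theta e^{\theta b}Ee^{\theta S}$. Integrating and comparing power series,
$$\log Ee^{\theta S}\le\sum_{j\ge0}\frac{\theta^{j+2}b^j}{j!\,(j+2)}\le\frac{\theta^2}{2(1-2b\theta/3)},\qquad 0\le\theta<\frac3{2b}.$$
Hence ${\rm pr}\{S>(2l)^{1/2}+2bl/3\}\le e^{-l}$ for all $l>0$ (Boucheron et al., 2013, Section 2.4).

Take $e^{-l}=1-\Phi(x)=\frac12e^{-x^2/2}Ee^{-x|N|}$, with $N$ standard normal. Jensen's inequality gives $l\le x^2/2+0.8x+0.7$, so $(2l)^{1/2}\le x+1.2\le x+b$. Therefore
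$$(2l)^{1/2}+2bl/3\le x+b(x^2/3+8x/15+22/15)\le x+b(x^2/2+2).$$
The last step holds because $x^2/6-8x/15+8/15$ has no real root. ∎

### B.2 Proof of Theorem 2

Write $r=r_\tau$ and $\hat s_z=\hat s_z(\tau)$. Let $\sigma_z$ be the population standard deviation of $A(z)$, with divisor $n$. All values of $A$ lie in one interval of length $r$, so $\sigma_z\le r/2$.

If $\eta>0$, put $\epsilon=r\{\ell/(2n_z)\}^{1/2}$ and centre $A(z)$ at its population mean. By (F1) and (F2), with probability at least $1-3e^{-\ell}$, the arm-$z$ mean of the squares is at least $\sigma_z^2-2\sigma_z\epsilon$ and the arm-$z$ mean is at most $\epsilon$ in absolute value. Then $\hat s_z^2\ge(\sigma_z-\epsilon)^2-2\epsilon^2$, so $\sigma_z\le\hat s_z+(1+\sqrt2)\epsilon$. Thus $\sigma_z\le U_z(\tau)$ in both arms with probability at least $1-\eta$.

Next, $\hat\tau_Y-\tau\hat\tau_D=\sum_i(Z_i-p_1)M_i/(np_0p_1)$. The weights have range at most $r/(np_0p_1)$, and the standard deviation of the sum is at most $(p_0\sigma_1+p_1\sigma_0)/\{(n-1)p_0p_1\}^{1/2}$. Apply Theorem 1 to both tails with $x=q$. ∎

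### B.3 Proof of Theorem 3

The $2K$ groups form a uniformly random partition with fixed sizes. Given $F_1,\dots,F_K$, the folds are therefore independent completely randomized experiments. We condition on the folds throughout and take $t=\tau$. Note that $\lambda\ge4$, $|\xi_i|\le\lambda-1$, $\kappa\le2$, $cK\le2$ and $L\ge2$. Also $q^2\le2L$, because $e^{-q^2/2}\ge1-\Phi(q)\ge\eta/2\ge e^{-L}$.

*Step 1: decomposition.* For $i\notin F_j$, put
$$e_{ji}(z)=A_i(z)-u^\tau_{ji}(z),\qquad e_{ji}=(1-\pi_i)e_{ji}(1)+\pi_ie_{ji}(0),$$
and put $e_{ji}=0$ for $i\in F_j$. All these numbers are at most $2B$ in absolute value, and the vectors $e_1,\dots,e_K$ are independent. Checking the two values of $Z_i$ gives
$$\psi_{Y,ji}-\tau\psi_{D,ji}=\delta_i+\xi_ie_{ji}. \tag{S.3}$$

Let $\hat e=c\sum_je_j$, $\bar e=E\hat e$ and $g=\hat e-\bar e$. Each entry of $\hat e$ is an average of $K-1$ residuals. Since $\sum_i\delta_i=0$,
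$$\hat T(\tau)=\sum_i\xi_i\bar e_i+\sum_i\xi_ig_i. \tag{S.4}$$

Write $\|a\|_\lambda^2=\sum_i\lambda_ia_i^2$ and $\Theta=4B(n\lambda)^{1/2}$. A vector with entries in $[-4B,4B]$ has norm at most $\Theta$. Define
$$V=c\sum_j\|e_j\|_\lambda^2,\qquad d^2=c\sum_j\sum_{i\notin F_j}\lambda_i(e_{ji}-\hat e_i)^2,\qquad \hat\Gamma=c\sum_j\sum_{i\notin F_j}\lambda_i(e_{ji}-\bar e_i)^2,$$
and put $\Gamma=E\hat\Gamma\le\Theta^2$. The quantity $d$ measures the disagreement among the fits. Expanding the squares for each unit gives
$$V=\|\hat e\|_\lambda^2+d^2,\qquad \hat\Gamma=d^2+\|g\|_\lambda^2. \tag{S.5}$$

*Step 2: the second sum in (S.4).* Split $e_j-Ee_j$ into its restrictions $g_j^+$ and $g_j^-$ to the folds with index above and below $j$. Put
$$g^\pm=c\sum_jg_j^\pm,\qquad v^\pm=c^2\sum_jE\|g_j^\pm\|_\lambda^2,\qquad w^\pm=(2v^\pm L)^{1/2}+2c\Theta L/3.$$
Then $g=g^++g^-$. Also $v^++v^-\le c\Gamma$, because the mean minimizes expected squared distance. By (F3), each event $\|g^\pm\|_\lambda>w^\pm$ has probability at most $2e^{-L}$.

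On $F_k$, the vector $g^+$ is determined by the folds before $k$. Applying (F4) one fold at a time gives, for every real $\theta$,
$$E\exp\Big(\theta\sum_i\xi_ig_i^+-\theta^2\lambda\|g^+\|_\lambda^2/4\Big)\le1.$$
By Markov's inequality,
$${\rm pr}\Big\{\Big|\sum_i\xi_ig_i^+\Big|>(\lambda L)^{1/2}w^+,\ \|g^+\|_\lambda\le w^+\Big\}\le2e^{-L}.$$
The same holds for $g^-$, with the folds taken in reverse order. Put $w=w^++w^-$. Except with probability $8e^{-L}$,
$$\|g\|_\lambda\le w,\qquad \Big|\sum_i\xi_ig_i\Big|\le(\lambda L)^{1/2}w,\qquad w\le2(cL\Gamma)^{1/2}+\tfrac43c\Theta L. \tag{S.6}$$

*Step 3: bounding $w$ by the disagreement.* The variable $\hat\Gamma$ is a sum of $K$ independent terms in $[0,c\Theta^2]$. By (F2) and (S.5), except with probability $e^{-L}$,
$$\Gamma^{1/2}\le\hat\Gamma^{1/2}+\Theta(2cL)^{1/2}\le d+\|g\|_\lambda+\Theta(2cL)^{1/2}.$$
On the event (S.6) we have $\|g\|_\lambda\le\frac{10}3\Theta(cL)^{1/2}$. For $cL\le1$ this follows from $\Gamma\le\Theta^2$, and for $cL>1$ from $\|g\|_\lambda\le\Theta$. Hence $\Gamma^{1/2}\le d+4.75\,\Theta(cL)^{1/2}$. Substituting in (S.6),
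$$w\le2(cL)^{1/2}d+11c\Theta L. \tag{S.7}$$

*Step 4: absorbing the disagreement.* The weights $\lambda_i\bar e_i$ are non-random and have range at most $2b$. By Theorem 1 and (F5), except with probability $\alpha-\eta$,
$$\Big|\sum_i\xi_i\bar e_i\Big|\le q\kappa^{1/2}\|\bar e\|_\lambda+b(q^2+4).$$
We have $\|\bar e\|_\lambda\le\|\hat e\|_\lambda+w$, $q\kappa^{1/2}\le(\lambda L)^{1/2}$ and $\lambda^{1/2}\Theta=2bn^{1/2}$. Combining these with (S.4), (S.6) and (S.7),
$$\begin{aligned}|\hat T(\tau)|&\le q\kappa^{1/2}\|\hat e\|_\lambda+2(\lambda L)^{1/2}w+b(q^2+4)\\&\le q\kappa^{1/2}\|\hat e\|_\lambda+4L(\lambda c)^{1/2}d+b(q^2+4+44cn^{1/2}L^{3/2}).\end{aligned}$$
By the Cauchy–Schwarz inequality and (S.5), the first two terms sum to at most $(\kappa q^2+16\lambda cL^2)^{1/2}V^{1/2}$. It remains to show that $V^{1/2}\le U(\tau)$.

*Step 5: the variance estimators.* Condition 1 and the binary outcome give $\delta_i^2=|\Delta Y_i|-2\tau\Delta Y_i+\tau^2\Delta D_i$. Condition on fold $j$ and its fit. By (1) and (S.3), the $(j,i)$ summands of $\hat V_N(\tau)$ and $\hat V_S(\tau)$ have means
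$$\lambda_ie_{ji}^2+\{e_{ji}(1)-e_{ji}(0)\}^2\quad\text{and}\quad\lambda_ie_{ji}^2+|\Delta Y_i|-s_{ji}\Delta Y_i. \tag{S.8}$$
Both are at least $\lambda_ie_{ji}^2$. Each summand is a function of $Z_i$ alone, and hence is affine in $Z_i$.

Let $\hat N_j$ be the $j$th inner sum of $\hat V_N(\tau)$, and let $N_j\ge\|e_j\|_\lambda^2$ be its conditional mean. Its summands lie in $[0,b^2]$. So their slopes in $Z_i$ have range at most $2b^2$, and (F5) bounds the variance by $2b^2N_j$. Theorem 1 with $x=(2L)^{1/2}$ shows that, except with probability $e^{-L}$,
$$N_j\le\hat N_j+2b(LN_j)^{1/2}+4b^2L.$$
This implies $N_j^{1/2}\le\hat N_j^{1/2}+(1+\sqrt5)bL^{1/2}$. If it holds for all $j$, Minkowski's inequality and $cK\le2$ give $V^{1/2}\le\hat V_N(\tau)^{1/2}+5bL^{1/2}$.

For $\hat V_S$, the quantity in (S.3) is at most $2+2B(\lambda-1)\le b$ in absolute value. Each summand therefore has slope at most $b^2+4\lambda\le5b^2/4$ in absolute value. By (F4), the $j$th inner sum falls more than $\frac54b^2(nL)^{1/2}$ below its conditional mean with probability at most $e^{-L}$. If this happens for no $j$, then $V\le\hat V_S(\tau)+3b^2(nL)^{1/2}$.

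The exceptional events have total probability at most $\alpha-\eta+(2K+9)e^{-L}=\alpha$. ∎

### B.4 Proof of Theorem 4

In all three parts, $\max_i|\pi_i-p_1|=O(K/n)$, $\kappa=1+O(K/n)$, and $\lambda$ and $b$ are bounded. Both variance estimators are quadratics in $t$ with coefficients $O(n)$, uniformly over data sets and algorithms.

(i) Here $L=O(\log n)$, $c=O(n^{-1/2})$ and $q=q_{\alpha/2}+O(1/n)$. The multiplier of $U(t)$ is therefore $q_{\alpha/2}+O\{n^{-1/2}(\log n)^2\}$. We have $U(t)\le\hat V_N(t)^{1/2}+O(L^{1/2})$ with $\hat V_N(t)=O(n)$, and the last term of $Q(t)$ is $O(L^{3/2})$. This proves (i).

(ii) By Condition 2(ii), uniformly in $t$,
$$Q(t)=q_{\alpha/2}\big[\min\{\hat V_N(t),\hat V_S(t)\}\big]_+^{1/2}+o(n^{1/2}).$$
Given the partition and fit $j$, the sum $\sum_{i\notin F_j}\xi_ie_{ji}$ has mean zero and variance $O(n)$. Minkowski's inequality gives $\hat T(\tau)=O_p(n^{1/2})$. The same argument gives $\hat T_D=n_c+O_p(n^{1/2})=n_c\{1+o_p(1)\}$.

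For $t\in\mathcal C$, we have $|t-\tau|\,|\hat T_D|\le Q(t)+|\hat T(\tau)|$. Hence, uniformly over $\mathcal C$, $|t-\tau|=o_p(1)$ and $Q(t)=Q(\tau)+o_p(n^{1/2})$.

The inner sums of the variance estimators also have conditional variances $O(n)$. So the summands may be replaced by their means (S.8) at a total cost of $O_p(n^{1/2})$. Replacing $\pi_i$ by $p_1$, restoring the units of $F_j$ and replacing $c$ by $1/K$ costs a further $O(K+n/K)=o(n)$. Thus $\min\{\hat V_N(\tau),\hat V_S(\tau)\}=n\bar v+o_p(n)$. The claim follows from $|t-\hat\tau|\le Q(t)/|\hat T_D|$.

(iii) Put $a_i=(M_i-f_i^\circ)/(p_0p_1)$. For $i\notin F_j$,
$$\lambda_ie_{ji}-a_i=(f_i^\circ-f_{ji})/(p_0p_1)+O(K/n).$$
The fits are bounded, so the assumed convergence also holds in mean. The conditional variance argument in (ii) then gives $\hat T(\tau)=\sum_i(Z_i-\pi_i)a_i+o_p(n^{1/2})$.

Over the random partition, $\sum_i(\pi_i-p_1)a_i$ is a linear permutation statistic with mean zero and variance $O(K^2/n)=o(n)$. So $\pi_i$ may be replaced by $p_1$. The sum $\sum_i(Z_i-p_1)a_i$ has bounded weights and variance $nS^2_{M-f^\circ}/(p_0p_1)\asymp n$. It is therefore asymptotically normal by the finite-population central limit theorem (Li and Ding, 2017, Theorem 1). Finally, $\hat\tau-\tau=\hat T(\tau)/\hat T_D$. ∎

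### B.5 Proof of Theorem 5

Each arm of a fold is a simple random sample from the population, with size of order $n/K\to\infty$. Consider one logistic regression with population minimizer $\theta^\circ$, and write $\tilde X_i=(1,X_i^{\rm T})^{\rm T}$.

The Hessian condition and the bounded third moments show that the population loss exceeds its minimum by at least a constant times $\epsilon^2$ on the sphere $\|\theta-\theta^\circ\|=\epsilon$, for each small fixed $\epsilon$. The loss of unit $i$ is $\|\tilde X_i\|$-Lipschitz in $\theta$. By Chebyshev's inequality and a finite net, the sample and population losses, each centred at $\theta^\circ$, differ by $o_p(1)$ uniformly on this sphere. By convexity, the sample minimizer exists with probability tending to one, and $\hat\theta-\theta^\circ=o_p(1)$.

The fitted probabilities differ from their population versions by at most $\|\tilde X_i\|\,\|\hat\theta-\theta^\circ\|$. They therefore approach $W$ in mean square, both over the population and over each arm of the fold. The sample moments in the calibration regressions then differ from the population moments by $o_p(1)$. Since the limiting covariance of $W$ is nonsingular, the same is true of the coefficients, and the population coefficients are bounded.

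Choose $B$ so that the population predictions lie in $[1-B,B]$. The truncated fits are bounded, and the folds have at most four different pairs of arm sizes. Hence $\max_jE\|u_j^\tau(z)-u_{\rm COB}(z)\|_n^2\to0$. The conclusions follow from (1) and Theorem 4(iii), with $f^\circ=p_0u_{\rm COB}(1)+p_1u_{\rm COB}(0)$. ∎

### B.6 Proof of Theorem 6

By Sauer's lemma, half-spaces cut out at most $(n+1)^{p+1}$ subsets of the units. Let $\omega_j$ be the largest absolute difference between the mean of $R_i(z)1(X_i\in E)$ over arm $z$ of fold $j$ and its population mean. The maximum is over $R=Y,D$, $z=0,1$ and half-spaces $E$. By (F1) and a union bound,
$$E\omega_j=O\big[\{(p+1)K(\log n)/n\}^{1/2}\big].$$

Let $\epsilon_A$ and $\epsilon_D$ be the errors of the fold's differences in means for $A$ and $D$. Both have second moment $O(K/n)$. Treating separately the cases $|\epsilon_D|\le\tau_D/2$ and $|\epsilon_D|>\tau_D/2$ gives $|\tilde\tau_j-\tau|\le(2|\epsilon_A|+4|\epsilon_D|)/\tau_D$. Hence $E|\tilde\tau_j-\tau|=O\{(nK)^{1/2}/n_c\}$.

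For every $a\in\mathcal P$,
$$\Big|m_z(a)-n^{-1}\sum_iA_i(z)a_i\Big|\le\chi_j:=\Lambda(2\omega_j+|\tilde\tau_j-\tau|),$$
and $\max_jE\chi_j\to0$ by (2). Up to additive constants, the three criteria are thus uniformly within $4\chi_j$ of $\|M-f\|_n^2$, $\|\delta-h\|_n^2$ and $-\gamma(s)$. Each solution is within $8\chi_j$ of the population optimum. Truncation cannot increase the errors, since $M_i\in[-1,2]$ and $\delta_i\in[-2,2]$. The returned predictions have $f_j=f$ and $h_j=h$, so $\bar v\le v^*+o_p(1)$.

Let $\Pi M$ be the projection of $M$ on the convex set $\mathcal P$. For $f\in\mathcal P$,
$$\|f-\Pi M\|_n^2\le\|M-f\|_n^2-\|M-\Pi M\|_n^2.$$
The fits therefore converge to the truncation $f^\circ$ of $\Pi M$, which has the stated property.

(i) Put $f_*=p_0u_*(1)+p_1u_*(0)$ and $h_*=u_*(1)-u_*(0)$. The residuals have mean zero, so (1) gives
$$\frac{\|M-f_*\|_n^2}{p_0p_1}=\frac{n-1}n\tau_D^2\sigma_*^2,\qquad \frac{\|M-f_*\|_n^2}{p_0p_1}+\|\delta-h_*\|_n^2=\frac{n-1}n\tau_D^2\bar\sigma_*^2.$$
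For wald, OB and COB, the vectors $f_*$ and $h_*$ are combinations of a constant and logistic curves. The absolute sum of their coefficients is at most 4 in the first two cases, and at most $2+2\|\phi(1)\|_1+2\|\phi(0)\|_1$ in the third. They therefore belong to $\mathcal P$.

For ils, truncate $f_*$ to $[-1,2]$ and $h_*$ to $[-2,2]$. This does not increase the errors. The results are monotone functions of a linear index, and they belong to $\mathcal P$ when $\Lambda\ge6$.

(ii) Suppose that $X$ takes $J$ values. Along a direction that separates these values, the indicator of each one is a difference of two half-space indicators. Every function of $X$ bounded by 2 therefore lies in $\mathcal P$ when $\Lambda\ge4J$. Let $s_i$ be the sign of the total of $\Delta Y$ over the units sharing the value $X_i$. Taking $f$ constant and using (1),
$$v^*\le\frac{n-1}n\Big\{\frac{S^2_{A(1)}}{p_1}+\frac{S^2_{A(0)}}{p_0}\Big\}-\|\delta\|_n^2+\gamma(s).$$
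The right side is unchanged by the permitted re-pairings, because
$$\|\delta\|_n^2-\gamma(s)=n^{-1}\sum_i\{(s_i-2\tau)\Delta Y_i+\tau^2\Delta D_i\}.$$
Now pair the compliers' outcomes in increasing order within each covariate value. All nonzero effects at a given value then have the same sign, so $\gamma(s)=0$. For this population the right side equals $(n-1)n^{-1}\tau_D^2\sigma^2_{\rm wald}$. ∎

### B.7 Proof of Theorem 7

Under Condition 1, $\sum_i\Delta G_i=n_c\bar y_1$ and $\sum_i\Delta H_i=-n_c\bar y_0$. The total effect of assignment on $(1-t)G+tH$ is therefore $n_c(\bar y_1+\bar y_0)(\theta_M-t)$. The residuals for this outcome are at most $B$ in absolute value.

Apart from the passages on $\hat V_S$, which is now omitted, Sections B.3 and B.4 use only three properties. The transformed outcome and its predictions are bounded and affine in $t$, the residuals are bounded by $2B$, and the total effect vanishes at the target with the stated slope. All three hold here, so both proofs apply. ∎
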